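\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\SetKwInput{KwInput}{Input}
\newcommand\A{\mathcal{A}}
\newcommand\CC{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\X{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\err{\mathrm{err}}
\newcommand\dis{\mathrm{dis}}
\newcommand\val{\mathrm{val}}
\newcommand\vc{\mathtt{VC}}
\newcommand\ld{\mathtt{Ldim}}
\newcommand\Phase{\A_{\mathrm{Phase}}}
\newcommand\Ever{\A_{\mathrm{Everlasting}}}

\title{Pure Private Everlasting Prediction\\ Is Characterized by the Littlestone Dimension}
\author{Claude}
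\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private everlasting predictor~\citep{naor2023} is trained once and then labels an endless stream of queries, protecting both the training set and the queries. Under $(\eps,\delta)$-differential privacy, every class of finite VC dimension has such a predictor. However, the known general construction needs a training set that grows as $\delta\to0$, and no fixed $\delta>0$ is adequate for an endless stream of users. \citet{stemmer2024} got around this by changing the privacy definition. It has remained unknown which classes can be predicted forever under the original definition with $\delta=0$.

In this work, we answer this question and determine the sample complexity of every class up to a logarithmic factor. For $\eps$ bounded below $\ln2$ and small error $\alpha$, a class $\CC$ has a pure private everlasting predictor if and only if its Littlestone dimension is finite, and the sample complexity is $\widetilde\Theta(\ld(\CC)/\alpha\eps)$. For every other class, the sample complexity must grow with $\log(1/\delta)$. Our predictor handles the agnostic setting with $O(\vc(\CC)/\alpha^2)$ extra samples. It also tolerates streams in which only a $\gamma$ fraction of the queries are legitimate, at a cost logarithmic in $1/\gamma$, which is unavoidable in general.
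\end{abstract}

\section{Introduction}

Differential privacy~\citep{dwork2006} limits how much one person's data can affect what an algorithm reveals. Its \emph{pure} form bounds the change in the probability of every outcome by a factor of $e^\eps$. Its \emph{approximate} form also allows an additive slack $\delta$. The slack is considered acceptable only when $\delta$ is much smaller than the reciprocal of the number of people involved, since an algorithm that publishes each record with probability $\delta$ satisfies the definition.

Private learning~\citep{kasiviswanathan2011} asks for an accurate hypothesis that is safe to publish. This can be much harder than ordinary learning. Pure private learning is governed by the representation dimension~\citep{beimel2019}, and approximate private learning is possible exactly when the Littlestone dimension is finite~\citep{alon2022}. Both dimensions can be infinite for a class of VC dimension one.

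In \emph{private prediction}~\citep{dwork2018}, the model stays hidden and users see only the labels of their own queries. \citet{naor2023} extended this idea to an unlimited number of queries. Their \emph{private everlasting predictor} keeps itself up to date using the queries it receives, so it must protect those queries as well. They showed that $\widetilde O(\vc(\CC)^2/\alpha\eps^2)\cdot\mathrm{polylog}(1/\delta)$ samples suffice for every class $\CC$, where $\alpha$ is the error parameter.

The dependence on $\delta$ matters more here than it usually does. As \citet{stemmer2024} pointed out, serving $T$ users calls for $\delta\ll1/T$, so a fixed training set supports only finitely many of them. He asked whether prediction can be made \emph{truly} everlasting, with a sample complexity independent of the time horizon, and showed that it can under a relaxed definition in which $\delta$ varies from user to user. Under the original definition, the question is for which classes the sample complexity stays bounded as $\delta\to0$, and in particular what is possible at $\delta=0$. The general construction relies on advanced composition, which is unavailable at $\delta=0$. To our knowledge, the only known solution there is to publish the output of a pure private learner, and no class of finite VC dimension has been ruled out.

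A second concern is poisoning, since a predictor that learns from its queries may be misled by them. \citet{stemmer2024} therefore considered streams in which each query is legitimate only with probability $\gamma$. His general bound is about $\vc(\CC)^2/\alpha^2\gamma\eps^2$, again for $\delta>0$. He asked whether a general construction can be linear in $1/\alpha$ or sublinear in $1/\gamma$.

\subsection{Results}

Our main result characterizes pure private everlasting prediction. Both bounds hold for each class individually.

\begin{theorem}[Informal Version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
\label{thm:main}
Fix a constant $\eps_0<\ln2$, and let $\eps\le\eps_0$ and $\alpha$ be sufficiently small. A class $\CC$ has an $\eps$-differentially private everlasting predictor with error $\alpha$ if and only if $\ld(\CC)<\infty$. The optimal sample complexity is $\widetilde\Theta(\ld(\CC)/\alpha\eps)$. If $\ld(\CC)=\infty$, then every $(\eps,\delta)$-differentially private everlasting predictor needs $\Omega(\log(1/\delta)/\alpha\eps)$ samples as $\delta\to0$.
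\end{theorem}

Thus, under the original definition, truly everlasting prediction is equivalent to online learning. It is strictly more powerful than pure private learning. For example, lines in $\mathbb F_p^2$ have Littlestone dimension $2$, so we predict them from a sample whose size does not depend on $p$, whereas a pure private learner needs $\Omega(\log p)$ samples~\citep{feldman2015}.

The upper bound rests on a weight function on subsets of $\CC$ that is almost additive. Splitting a subset according to the label of any point increases its total weight by a factor of at most $1+\theta$. Answering in proportion to these weights therefore behaves almost like answering with one fixed random concept, in which case the queries would have no influence on one another. The cost in the sample complexity is only logarithmic in $1/\theta$. The lower bound is a hybrid argument that inserts the queries in the order of a Littlestone tree. Each insertion can raise the probability of answering correctly by a factor of $e^\eps$, but it also requires guessing a fresh bit.

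The same predictor works on agnostic data and on poisoned streams.

\begin{theorem}[Informal Version of Theorem~\ref{thm:upper} and Claim~\ref{cla:gamma}]
If each query is legitimate only with probability $\gamma$, then $\widetilde O(\ld(\CC)\log(2/\gamma)/\alpha\eps)$ samples suffice under $\eps$-differential privacy. In the agnostic setting, $O(\vc(\CC)/\alpha^2)$ more samples suffice. The logarithmic dependence on $1/\gamma$ is necessary for some classes of Littlestone dimension $2$.
\end{theorem}

For Littlestone classes, this achieves both of the improvements that \citet{stemmer2024} asked for, with $\delta=0$. The agnostic term is needed even without privacy~\citep{anthony1999}.

Our results are information-theoretic, and we make no claim about running time. The lower bound requires $\eps<\ln2$. Some such restriction is necessary: Appendix~\ref{app:large} shows that every class of finite VC dimension has a pure private everlasting predictor with randomized hypotheses when $\eps$ is large enough.

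\subsection{Related Work}

\paragraph{Private prediction:} \citet{dwork2018} studied a single query. Streams of queries that need no protection were studied by \citet{bassily2018}, \citet{nandi2020} and \citet{yan2026}. Besides the general bounds above, \citet{stemmer2024} gave everlasting predictors for rectangles and decision stumps with polylogarithmic dependence on $1/\gamma$, under approximate privacy. The privacy notion in everlasting prediction is an adaptive form of joint differential privacy~\citep{kearns2014}. \citet{kaplan2023} and \citet{sanyal2026} study Littlestone classes under similar notions in the mistake-bound model, where the true label is revealed after every round. Our predictor receives no labels after training.

\paragraph{Private learning and the Littlestone dimension:} \citet{feldman2015} proved that pure private learning needs $\Omega(\ld(\CC))$ samples. Since a private learner is also an everlasting predictor, our lower bound extends theirs to algorithms that never release a hypothesis. Under approximate privacy, \citet{ghazi2021} gave a learner polynomial in $\ld(\CC)$, and \citet{moran2026} gave a nearly linear one. These learners need $\delta>0$. In contrast with Theorem~\ref{thm:main}, the VC and Littlestone dimensions do not determine the sample complexity of approximate private learning~\citep{dharangutte2026}.

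\paragraph{Techniques:} Choosing a labeling of private points with the exponential mechanism~\citep{mcsherry2007} is due to \citet{beimel2021}. \citet{li2025} score such a labeling by how well the best nearby concept fits a separate dataset, which keeps $1/\eps$ out of the agnostic term. Our weights start from a hard-constraint form of their score. Training each phase on the queries of the previous phase is due to \citet{naor2023}. Our bound on the total weight is a weighted form of Sauer's lemma for trees~\citep{bendavid2009,bhaskar2021}. Splitting a class until further splits gain little is also the idea behind the irreducible classes of \citet{ghazi2021}.

\section{Preliminaries}

Let $\X$ be a domain and $\CC\subseteq\{0,1\}^\X$ be a class with at least two concepts. We take $\X$ to be countable to avoid questions of measurability. None of our bounds depends on its size. A dataset is a finite sequence of labeled points. Two datasets of equal length are \emph{neighboring} if they differ in at most one entry. We write $M_S(f)$ for the number of entries of $S$ that $f$ mislabels, and $\CC[S]=\{f\in\CC:M_S(f)=0\}$. For $V\subseteq\CC$, let $V^{x,y}=\{f\in V:f(x)=y\}$.

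A hypothesis is a function $h:\X\to[0,1]$, which labels $x$ by $1$ with probability $h(x)$. For a distribution $\D$ over $\X\times\{0,1\}$ with marginal $\D_\X$, let $\err_\D(h)=\E_{(x,y)\sim\D}|h(x)-y|$. For two concepts, let $\dis_\D(f,g)=\Pr_{x\sim\D_\X}[f(x)\ne g(x)]$. We call $\D$ \emph{realizable} if $\err_\D(c)=0$ for some $c\in\CC$.

A \emph{predictor} first receives a training set $S$. In each round $t=1,2,\dots$, it selects a hypothesis $h_t$, then receives a query $x_t$, and answers with the label $y_t$ that $h_t$ gives to $x_t$. The hypotheses are not released.

\begin{definition}[Everlasting Prediction~\citep{naor2023,stemmer2024}]
A predictor is an \emph{$(\alpha,\beta)$-everlasting predictor} for $\CC$ with sample complexity $n$ if, for every realizable $\D$, when $S\sim\D^n$ and the queries are drawn independently from $\D_\X$,
\[
\Pr[\forall t\ge1,\ \err_\D(h_t)\le\alpha]\ge1-\beta.
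\]
It is \emph{agnostic} if this holds for every $\D$ with $\alpha$ replaced by $\inf_{c\in\CC}\err_\D(c)+\alpha$. It is \emph{$\gamma$-robust} if the guarantee also holds for the following streams. Each round is independently \emph{legitimate} with probability $\gamma$, in which case its query is a fresh draw from $\D_\X$. Otherwise, an adversary chooses the query after seeing all earlier inputs and answers.
\end{definition}

\begin{definition}[Privacy of a Predictor~\citep{naor2023}]
\label{def:privacy}
Consider the following game with a secret bit $b$. An adversary chooses neighboring training sets $S^0,S^1$, and the predictor receives $S^b$. The adversary then chooses queries adaptively and sees the answers. If $S^0=S^1$, it may in one round of its choice submit two queries $x^0,x^1$. In this \emph{challenge round}, the predictor receives $x^b$ and the adversary does not see the answer. The predictor is \emph{$(\eps,\delta)$-differentially private} if, for every adversary, every finite horizon and every set $O$ of views,
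\[
\Pr[\mathrm{View}\in O\mid b=0]\le e^\eps\Pr[\mathrm{View}\in O\mid b=1]+\delta,
\]
and likewise with the values of $b$ exchanged. If $\delta=0$, we call it \emph{$\eps$-differentially private}.
\end{definition}

Integrating over level sets shows that the same inequality holds for the expectation of any function of the view with values in $[0,1]$.

\begin{definition}[Littlestone Dimension~\citep{littlestone1988}]
Take a binary tree in which every internal node is labeled by a point and has two outgoing edges, labeled $0$ and $1$. A path from the root to a leaf describes a dataset. The tree is \emph{shattered} by $V$ if each such dataset is consistent with some concept in $V$. The \emph{Littlestone dimension} $\ld(V)$ is the supremum of the depths of the complete trees shattered by $V$.
\end{definition}

We use two standard consequences of the definition. First, $\vc(V)\le\ld(V)$. Second, if $\ld(V)\le l$, then for every $x$, one of $V^{x,0}$ and $V^{x,1}$ is empty or has Littlestone dimension at most $l-1$.

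We also need two classical generalization bounds. Both can be found in \citet{anthony1999}. The first is the relative deviation bound applied to the disagreement sets of pairs of concepts.

\begin{lemma}[Relative Deviation Bound]
\label{lem:relative}
There is a universal constant $C_0\ge1$ such that the following holds. If $x_1,\dots,x_m$ are drawn independently from $\D_\X$, then with probability at least $1-\beta$, all $f,g\in\CC$ satisfy
\[
\dis_\D(f,g)\le\frac{C_0}{m}\Big(|\{i:f(x_i)\ne g(x_i)\}|+\vc(\CC)\ln(2m)+\ln(1/\beta)\Big).
\]
\end{lemma}

\begin{lemma}[Uniform Convergence]
\label{lem:uniform}
There is a universal constant $C_1$ such that the following holds. If $S\sim\D^n$ and $n\ge C_1(\vc(\CC)+\ln(1/\beta))/\alpha^2$, then with probability at least $1-\beta$, all $f\in\CC$ satisfy $|M_S(f)/n-\err_\D(f)|\le\alpha$.
\end{lemma}

\section{The Predictor}
\label{sec:upper}

Throughout this section, $L=\ld(\CC)$ is finite. We first describe a natural attempt and the two obstacles it meets.

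Suppose that $k$ queries were given at once. Following \citet{beimel2021}, we could choose a labeling $Z$ of the queries with the exponential mechanism. Following \citet{li2025}, we could score $Z$ through the concept that fits the training set best. For a parameter $\lambda>0$, this gives $Z$ a probability proportional to
\begin{equation}
\label{eq:max}
\max_{f\in\CC[Z]}w_S(f),\qquad\text{where } w_S(f)=e^{-\lambda M_S(f)}
\end{equation}
and the maximum of the empty set is $0$. This choice is $2\lambda$-differentially private for the training set.

The first obstacle is the privacy of the queries. A labeling of all queries but one may extend to the remaining query in one way or in two. Hence that query can change the weight of the other answers by a factor of $2$, however small $\lambda$ is. In private learning, such a constant is removed by subsampling. Here every query must be answered, so none can be discarded. The second obstacle is that the answers are needed online, while the distribution of the first answer depends on the later queries.

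Both obstacles arise because a maximum is not additive. If the weight of $V$ were the sum of the weights of $V^{x,0}$ and $V^{x,1}$, then summing over the answer to a query would erase every trace of that query, and the answers could be sampled one at a time. We therefore replace the maximum by a weight that is almost additive. The idea is to credit $V$ in advance for the splits it may undergo, with a small discount for each split.

Fix $\theta\in(0,1]$. A \emph{tree for $V$} is a finite binary tree, not necessarily complete, in which every internal node is labeled by a point and has two outgoing edges labeled $0$ and $1$. Each leaf $v$ is either blank or carries a concept $f_v\in V$ consistent with the path to $v$. A single leaf is also a tree. Writing $|v|$ for the depth of $v$, define
\[
\val_S(T)=\sum_{\text{non-blank leaves }v}(1+\theta)^{-|v|}\,w_S(f_v),
\qquad
\Psi_S(V)=\sup_{T\text{ a tree for }V}\val_S(T).
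\]
In particular, $\Psi_S(\emptyset)=0$.

\begin{lemma}[Properties of $\Psi$]
\label{lem:psi}
For all $V\subseteq\CC$, $x\in\X$ and neighboring datasets $S,S'$,
\begin{gather}
\max_{f\in V}w_S(f)\le\Psi_S(V)\le\theta^{-L}\max_{f\in V}w_S(f),\label{eq:size}\\
\Psi_S(V)\le\Psi_S(V^{x,0})+\Psi_S(V^{x,1})\le(1+\theta)\Psi_S(V),\label{eq:add}\\
\Psi_S(V)\le e^{\lambda}\Psi_{S'}(V).\label{eq:sens}
\end{gather}
\end{lemma}

\begin{proof}
Trees with a single leaf give the first inequality in~\eqref{eq:size}. For the second, let $W=\max_{f\in V}w_S(f)$. We prove by induction on the size of $T$ that if $T$ is a tree for some $U\subseteq V$ with $\ld(U)\le l$, where $l\ge0$, then $\val_S(T)\le W\theta^{-l}$. This holds for a single leaf because $\theta\le1$. Otherwise, let $u$ be the point at the root. The two subtrees are trees for $U^{u,0}$ and $U^{u,1}$, so both have value at most $W\theta^{-l}$. One of these two sets is empty or has Littlestone dimension at most $l-1$, so its subtree has value at most $W\theta^{1-l}$. Hence
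\[
\val_S(T)\le\frac{W\theta^{-l}+W\theta^{1-l}}{1+\theta}=W\theta^{-l}.
\]

For the first inequality in~\eqref{eq:add}, take any tree $T$ for $V$. Blanking the leaves with $f_v(x)\ne y$ gives a tree for $V^{x,y}$, and the values of the two resulting trees add up to $\val_S(T)$. For the second inequality, take any trees $T_0$ for $V^{x,0}$ and $T_1$ for $V^{x,1}$. Attaching them to a new root labeled $x$ gives a tree for $V$ of value $(\val_S(T_0)+\val_S(T_1))/(1+\theta)$. Both inequalities follow by taking suprema.

Finally, the collection of trees for $V$ does not depend on the dataset, and $w_S\le e^\lambda w_{S'}$ pointwise. This gives~\eqref{eq:sens}.
\end{proof}

The predictor maintains the set $V$ of concepts consistent with its answers so far. We want it to answer $y$ on query $x$ with probability
\begin{equation}
\label{eq:kernel}
p_V(y\mid x)=\frac{\Psi_S(V^{x,y})}{\Psi_S(V^{x,0})+\Psi_S(V^{x,1})}.
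\end{equation}
With this rule, $V$ never becomes empty.

To control the error, we implement~\eqref{eq:kernel} with a hypothesis that is almost always a concept in $\CC$. For nonempty $V$, fix a tree for $V$ of value at least $\Psi_S(V)/(1+\theta)$. Let $\mu_V$ be the distribution of $f_v$ when a leaf $v$ of this tree is drawn in proportion to its contribution to the value. For any $B\subseteq\CC$, blanking the leaves whose concepts lie outside $B$ gives a tree for $V\cap B$. Therefore
\begin{equation}
\label{eq:mu}
\mu_V(B)\le(1+\theta)\,\frac{\Psi_S(V\cap B)}{\Psi_S(V)}.
\end{equation}
Taking $B=V^{x,y}$ and using~\eqref{eq:add}, we obtain $(1+\theta)^{-2}\mu_V(V^{x,y})\le p_V(y\mid x)$ for both labels $y$. It follows that
\[
r_V(x)=\frac{p_V(1\mid x)-(1+\theta)^{-2}\mu_V(V^{x,1})}{1-(1+\theta)^{-2}}
\]
lies in $[0,1]$, so $r_V$ is a hypothesis. Algorithm~\ref{alg:phase} mixes $\mu_V$ and $r_V$ so that, given the past and the current query, its answer has exactly the distribution~\eqref{eq:kernel}.

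\begin{algorithm}[t]
\caption{$\Phase$}
\label{alg:phase}
\DontPrintSemicolon
\KwInput{Dataset $S$, Number of Rounds $k$, Parameters $\lambda,\theta$}
Set $V=\CC$\;
\For{$t=1,\dots,k$}{
With probability $(1+\theta)^{-2}$, draw $h_t\sim\mu_V$; otherwise set $h_t=r_V$\;
Receive $x_t$ and answer with the label $y_t$ given by $h_t$\;
Replace $V$ by $V^{x_t,y_t}$\;
}
Return the dataset $((x_1,y_1),\dots,(x_k,y_k))$\;
\end{algorithm}

The everlasting predictor, Algorithm~\ref{alg:ever}, runs phases of growing length. The queries and answers of one phase form the training set of the next.

\begin{algorithm}[t]
\caption{$\Ever$}
\label{alg:ever}
\DontPrintSemicolon
\KwInput{Dataset $S$ of Size $n$, Parameters $\eps,\beta,\gamma\in(0,1]$}
Set $Z_0=S$ and $\lambda=\eps/4$\;
\For{$j=1,2,\dots$}{
Set $k_j=\lceil4^jn/\gamma\rceil$ and $\theta_j=\eps\beta/(2^{j+5}k_j)$\;
Answer the next $k_j$ queries with $\Phase(Z_{j-1},k_j,\lambda,\theta_j)$, and let $Z_j$ be the dataset it returns\;
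}
\end{algorithm}

\begin{lemma}[Privacy of $\Ever$]
\label{lem:privacy}
$\Ever$ is $\eps$-differentially private.
\end{lemma}

\begin{proof}
We first analyze one phase, with dataset $S$ and parameters $k,\theta$. For a sequence $Z=((x_1,y_1),\dots,(x_t,y_t))$ with $t\le k$, let $P_S(Z)$ be the probability that the answers are $y_1,\dots,y_t$ when the queries are $x_1,\dots,x_t$. Let $V_i$ be the set of concepts consistent with the first $i$ entries of $Z$. If $\CC[Z]\ne\emptyset$, then
\[
P_S(Z)=\prod_{i=1}^t\frac{\Psi_S(V_i)}{\Psi_S(V_{i-1}^{x_i,0})+\Psi_S(V_{i-1}^{x_i,1})}.
\]
By~\eqref{eq:add}, the $i$-th denominator lies between $\Psi_S(V_{i-1})$ and $e^\theta\Psi_S(V_{i-1})$. The product telescopes, and we get
\begin{equation}
\label{eq:telescope}
e^{-\theta k}\,\frac{\Psi_S(\CC[Z])}{\Psi_S(\CC)}\le P_S(Z)\le\frac{\Psi_S(\CC[Z])}{\Psi_S(\CC)}.
\end{equation}
This also holds when $\CC[Z]=\emptyset$, because all three terms are then $0$. Together with~\eqref{eq:sens}, it gives, for neighboring $S$ and $S'$,
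\begin{equation}
\label{eq:privS}
P_S(Z)\le e^{2\lambda+\theta k}P_{S'}(Z).
\end{equation}

Next, fix a position $s\le t$. Let $Z_{-s}$ be $Z$ without its $s$-th entry, and let $Z\langle x,y\rangle$ be $Z$ with that entry replaced by $(x,y)$. Then $\CC[Z\langle x,y\rangle]=\CC[Z_{-s}]^{x,y}$. By~\eqref{eq:telescope} and~\eqref{eq:add}, for every $x$,
\[
e^{-\theta k}\,\frac{\Psi_S(\CC[Z_{-s}])}{\Psi_S(\CC)}\le\sum_{y\in\{0,1\}}P_S(Z\langle x,y\rangle)\le e^{\theta}\,\frac{\Psi_S(\CC[Z_{-s}])}{\Psi_S(\CC)}.
\]
The outer terms do not depend on $x$. Hence, for all $x,x'\in\X$,
\begin{equation}
\label{eq:privQ}
\sum_yP_S(Z\langle x,y\rangle)\le e^{\theta(k+1)}\sum_yP_S(Z\langle x',y\rangle).
\end{equation}

Now consider the game in Definition~\ref{def:privacy}. By conditioning on its coins, we may assume that the adversary is deterministic. Fix a view. It determines both training sets, all queries, the challenge round if there is one, and all answers outside that round. Let $P^{(j)}$ denote $P$ with the parameters of phase $j$. The probability of a full sequence of answers is
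\[
\prod_jP^{(j)}_{Z_{j-1}}(Z_j),
\]
where the last phase is cut off at the horizon and all later factors equal $1$. Note that $\theta_jk_j\le\eps/64$ for every $j$.

If the view has no challenge round, only the first factor depends on $b$. By~\eqref{eq:privS}, the ratio of the two probabilities of the view is at most $e^{\eps/2+\eps/64}\le e^\eps$.

Suppose instead that the challenge is at position $s$ of phase $j$. Then the probability of the view is a quantity independent of $b$, multiplied by
\[
\sum_{y}P^{(j)}_{Z_{j-1}}\big(Z_j\langle x^b,y\rangle\big)\cdot P^{(j+1)}_{Z_j\langle x^b,y\rangle}(Z_{j+1}).
\]
The four datasets $Z_j\langle x^b,y\rangle$ are pairwise neighboring. By~\eqref{eq:privS}, the second factor varies over the four choices of $(b,y)$ by a ratio of at most $e^{\eps/2+\eps/64}$. By~\eqref{eq:privQ}, the sum over $y$ of the first factor varies with $b$ by a ratio of at most $e^{\eps/32}$. The product of these two bounds is less than $e^\eps$.
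\end{proof}

We turn to utility. The next claim says that a phase stays faithful to its dataset, whatever queries it receives.

\begin{claim}
\label{cla:phase}
Run $\Phase(S,k,\lambda,\theta)$ with $\theta k\le1/2$. Suppose that each $x_t$ is independent of $h_t$ given the past, and is otherwise arbitrary. Call $f\in\CC$ \emph{good} if
\[
M_S(f)\le\min_{c\in\CC}M_S(c)+\frac{(L+1)\ln(1/\theta)}{\lambda}.
\]
With probability at least $1-6\theta k$, all of $h_1,\dots,h_k$ are good concepts, and the returned dataset is consistent with a good concept.
\end{claim}

\begin{proof}
Let $B$ be the set of concepts that are not good. Let $V_t$ be the value of $V$ after round $t$, and define
\[
R_t=\frac{\Psi_S(V_t\cap B)}{\Psi_S(V_t)}.
\]
Every $f\in B$ satisfies $w_S(f)\le\theta^{L+1}\max_{c\in\CC}w_S(c)$, so~\eqref{eq:size} gives $R_0\le\theta$. Condition on the past and on $x_t=x$, and write $V=V_{t-1}$. The answer has distribution~\eqref{eq:kernel}, so the conditional expectation of $R_t$ is
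\[
\frac{\Psi_S((V\cap B)^{x,0})+\Psi_S((V\cap B)^{x,1})}{\Psi_S(V^{x,0})+\Psi_S(V^{x,1})}
\le\frac{(1+\theta)\Psi_S(V\cap B)}{\Psi_S(V)}=(1+\theta)R_{t-1}.
\]
Here we applied~\eqref{eq:add} to both the numerator and the denominator. Thus $\E[R_t]\le e^{\theta k}\theta\le2\theta$ for all $t\le k$.

In round $t$, the hypothesis $r_V$ is used with probability $1-(1+\theta)^{-2}\le2\theta$. By~\eqref{eq:mu}, the probability that $h_t$ is drawn from $\mu_V$ and lies in $B$ is at most $\E[R_{t-1}]\le2\theta$. Finally, if $V_k$ contains no good concept, then $R_k=1$, which has probability at most $2\theta$. The total failure probability is at most $4\theta k+2\theta\le6\theta k$.
\end{proof}

It remains to show that the small losses of the phases have a small sum.

\begin{theorem}
\label{thm:upper}
Let $L=\ld(\CC)<\infty$, $\alpha,\beta\in(0,1/2]$ and $\eps,\gamma\in(0,1]$. Then $\Ever$ is an $\eps$-differentially private $\gamma$-robust $(\alpha,\beta)$-everlasting predictor for $\CC$ with sample complexity
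\[
n=O\left(\frac{L}{\alpha\eps}\log\frac{L}{\alpha\beta\gamma\eps}\right).
\]
It is also agnostic, with sample complexity
\[
n=O\left(\frac{L}{\alpha\eps}\log\frac{L}{\alpha\beta\gamma\eps}+\frac{\vc(\CC)+\log(1/\beta)}{\alpha^2}\right).
\]
In both cases, with probability at least $1-\beta$, all of its hypotheses are accurate and belong to $\CC$.
\end{theorem}

\begin{proof}
Privacy is Lemma~\ref{lem:privacy}. For accuracy, define
\[
\ell=\ln\frac{512n}{\eps\beta\gamma},\qquad\tau=\frac{4(L+1)\ell}{\eps}.
\]
We assume that $n\ge8C_0\tau/\alpha$. This condition has the form $n\ge A\ln(A'n)$ with $A=32C_0(L+1)/\alpha\eps$ and $A'=512/\eps\beta\gamma$. It holds for every $n\ge2A\ln(2AA')$, which is the first bound in the statement.

Since $1/\theta_j\le64\cdot8^jn/\eps\beta\gamma$, we have $\ln(1/\theta_j)\le j\ell$. So a concept that is good in phase $j$ makes at most $j\tau$ more mistakes on $Z_{j-1}$ than the best concept does.

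For each phase, draw in advance an infinite sequence of independent points from $\D_\X$, and let the legitimate rounds of that phase use these points in order. Let $m_j=4^jn/2$, and define three events for each $j\ge1$:
\begin{itemize}
\item $E_j^1$: The conclusion of Claim~\ref{cla:phase} holds in phase $j$.
\item $E_j^2$: Phase $j$ has at least $m_j$ legitimate rounds.
\item $E_j^3$: The conclusion of Lemma~\ref{lem:relative}, with failure probability $\theta_j$, holds for the first $m_j$ points drawn for phase $j$.
\end{itemize}
The event $E_j^1$ fails with probability at most $6\theta_jk_j$. By the Chernoff bound and $n\ge8\ell$, the event $E_j^2$ fails with probability at most $\exp(-4^jn/8)\le e^{-j\ell}\le\theta_j$. Hence all these events hold except with probability at most $\sum_j8\theta_jk_j\le\beta/4$. Assume from now on that they do.

By $E_j^1$, the dataset $Z_j$ is consistent with a concept $g_j$ that is good in phase $j$. Let $f$ be good in phase $j+1$. Since $M_{Z_j}(g_j)=0$, the concepts $f$ and $g_j$ disagree on at most $(j+1)\tau$ of the queries of phase $j$. By $E_j^2$, these queries include the $m_j$ points in $E_j^3$. Moreover, $2m_j\le1/\theta_j$ and $\vc(\CC)\le L$ imply $\vc(\CC)\ln(2m_j)+\ln(1/\theta_j)\le j\tau$. Therefore
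\begin{equation}
\label{eq:drift}
\dis_\D(f,g_j)\le\frac{C_0(2j+1)\tau}{m_j}=\frac{2C_0\tau}{n}\cdot\frac{2j+1}{4^j}.
\end{equation}
This applies to $f=g_{j+1}$ and to every hypothesis of phase $j+1$. Since $\sum_{j\ge1}(2j+1)/4^j=11/9$, the triangle inequality shows that every hypothesis ever used is a concept within disagreement $3C_0\tau/n$ of some concept that is good in phase $1$.

Suppose that $\D$ is realizable. Then every concept that is good in phase $1$ disagrees with the target on at most $\tau$ points of $S$. We have $\vc(\CC)\ln(2n)+\ln(2/\beta)\le\tau$, so by Lemma~\ref{lem:relative}, with probability at least $1-\beta/2$, all such concepts have error at most $2C_0\tau/n$. Every hypothesis then has error at most $5C_0\tau/n\le\alpha$.

For general $\D$, take $n$ also large enough for Lemma~\ref{lem:uniform} with parameters $\alpha/4$ and $\beta/2$. With probability at least $1-\beta/2$, every concept that is good in phase $1$ has excess error at most $\alpha/2+\tau/n$. Every hypothesis then has excess error at most $\alpha/2+4C_0\tau/n\le\alpha$.
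\end{proof}

\section{Lower Bounds}

In this section, we show that the Littlestone dimension is necessary for every class. The predictor may be improper, may use randomized hypotheses, and need not be robust.

The hard distribution is supported on a random path of a shattered tree. If the points of the path were presented from the top down, their labels would be unpredictable. An i.i.d.\ stream presents them in random order, and a deep point reveals the labels of all the points above it, so the stream itself is easy to predict. We use the privacy of the queries to show that a predictor cannot take advantage of this.

Fix $\eps_0\in(0,\ln2)$, and choose $a\in(0,1)$ small enough that
\[
\rho=e^{\eps_0}\cdot\frac{1+a}{2}<1.
\]
Note that $\rho>1/2$. Suppose that $\CC$ shatters a complete tree of depth $N+1$, and let $u_0$ be the point at its root. Set $\sigma_0=0$. For $\sigma\in\{0,1\}^N$, follow the edges $\sigma_0,\sigma_1,\dots,\sigma_N$ from the root, and let $u_0,u_1(\sigma),\dots,u_N(\sigma)$ be the points visited. The point $u_i(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Some concept in $\CC$ labels $u_i(\sigma)$ by $\sigma_i$ for all $0\le i\le N$.

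\begin{lemma}
\label{lem:hybrid}
Let $\A$ be an $(\eps,\delta)$-differentially private predictor with $\eps\le\eps_0$. Fix a training set and indices $I_1,\dots,I_T\in\{0,\dots,N\}$, of which $r$ are nonzero, and suppose that the nonzero indices are distinct. Draw $\sigma$ uniformly, and run $\A$ on the queries $u_{I_1}(\sigma),\dots,u_{I_T}(\sigma)$. Let $M$ be the number of rounds $t$ with $I_t\ne0$ and $y_t\ne\sigma_{I_t}$. Then
\[
\E[a^M]\le\rho^r+\frac{\delta}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Let $i_1<\dots<i_r$ be the nonzero indices, and let $t_1,\dots,t_r$ be the rounds in which they occur. In hybrid $j$, the rounds $t_1,\dots,t_j$ have their true queries, and every other round has the query $u_0$. Write $\E_j$ for the expectation in hybrid $j$, over $\sigma$ and the coins of $\A$. Define
\[
W_j=a^{|\{l\le j\,:\,y_{t_l}\ne\sigma_{i_l}\}|}.
\]
Then $\E_0[W_0]=1$ and $\E_r[W_r]=\E[a^M]$.

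In hybrid $j\ge1$, the inputs of $\A$ depend only on $\sigma_1,\dots,\sigma_{i_j-1}$. So the bit $\sigma_{i_j}$ is independent of the pair $(y_{t_j},W_{j-1})$, and
\[
\E_j[W_j]=\frac{1+a}{2}\,\E_j[W_{j-1}].
\]
For each fixed $\sigma$, hybrids $j$ and $j-1$ differ only in the query of round $t_j$, and $W_{j-1}\in[0,1]$ is a function of the answers in other rounds. Applying privacy with challenge round $t_j$ and averaging over $\sigma$ gives
\[
\E_j[W_{j-1}]\le e^\eps\,\E_{j-1}[W_{j-1}]+\delta.
\]
Hence $\E_j[W_j]\le\rho\,\E_{j-1}[W_{j-1}]+\delta$, and the lemma follows by induction.
\end{proof}

In Lemma~\ref{lem:hybrid}, the training set carries no information about $\sigma$, and the chance of answering well is exponentially small. A real training set must raise this chance to a constant, and privacy limits how much each example can contribute.

\begin{theorem}
\label{thm:lower}
For every $\eps_0\in(0,\ln2)$, there are constants $\alpha_0,c,c'>0$ such that the following holds. Let $0<\eps\le\eps_0$, $0<\alpha\le\alpha_0$ and $\delta\ge0$. Every $(\eps,\delta)$-differentially private $(\alpha,1/2)$-everlasting predictor for $\CC$ has sample complexity
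\[
n\ge\frac{c}{\alpha\eps}\Big(\min\{\ld(\CC),\ln(\eps/\delta)\}-c'\Big),
\]
where $\ln(\eps/0)=\infty$. In particular, no such predictor exists if $\delta=0$ and $\ld(\CC)=\infty$.
\end{theorem}

\begin{proof}
Define $\eta\in(0,1)$ by $(4/a)^{12\eta}=\rho^{-1/2}$, and set $\alpha_0=\eta$ and $q=\alpha/\eta$. Let $N$ be any integer with $N+1\le\ld(\CC)$ and $\delta\le\eps e^{-N}$. It suffices to prove that $n\ge c(N-O(1))/\alpha\eps$, so we may assume that $k=\lfloor\eta N\rfloor\ge1$.

Let $I$ be a random index that equals $0$ with probability $1-q$ and is uniform in $\{1,\dots,N\}$ otherwise. Let $\D_\sigma$ be the distribution of $(u_I(\sigma),\sigma_I)$, which is realizable. Draw $\sigma$ uniformly and run the predictor on $\D_\sigma$. We generate the training set and the queries from independent copies of $I$, which are independent of $\sigma$.

Call a round \emph{active} if it is among the first $k$ rounds with a nonzero index. Call it a \emph{repeat} if it is active and its index occurred in an earlier round. Let $s$ be the number of training examples with a nonzero index, and let $s'$ be the number of repeats. Let $M$ be the number of wrong answers in active rounds that are not repeats. Let $E$ be the event that $s\le12qn$ and $s'\le12\eta k$. We bound $\E[a^M\mathbf 1_E]$ from both sides.

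We first use accuracy. We have $\E[s]=qn$ and $\E[s']\le k\cdot k/N\le\eta k$. Let $M'$ be the number of active rounds in which $\err_{\D_\sigma}(h_t)\le\alpha$ and the answer is wrong. Given $\sigma$, the past and such a hypothesis $h_t$, and given that the current index is nonzero, the answer is wrong with probability at most $\alpha/q=\eta$. Hence $\E[M']\le\eta k$. With probability at least $1/2$, all hypotheses have error at most $\alpha$, and then $M\le M'$. By Markov's inequality applied to $s$, $s'$ and $M'$, with probability at least $1/2-3/12=1/4$, both $E$ and $M\le12\eta k$ hold. Thus
\begin{equation}
\label{eq:acc}
\E[a^M\mathbf 1_E]\ge\tfrac14\,a^{12\eta k}.
\end{equation}

We next use privacy. Condition on all the indices. This fixes the active rounds, $s$ and $s'$, and leaves $\sigma$ uniform. One at a time, replace the $s$ training examples with a nonzero index by $(u_0,0)$, and replace the queries of the $s'$ repeats by $u_0$. The quantity $a^M$ does not involve the answers in repeats, so privacy applies to each replacement, for each fixed $\sigma$. The resulting experiment satisfies the conditions of Lemma~\ref{lem:hybrid} with $r=k-s'$. Since $\sum_{i<s+s'}e^{\eps i}\le e^{\eps(s+s')}/\eps$, we get
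\[
\E[a^M\mid\text{indices}]\le e^{\eps(s+s')}\left(\rho^{k-s'}+\frac{\delta}{1-\rho}+\frac{\delta}{\eps}\right)\le\frac{3}{1-\rho}\,e^{\eps s}\,4^{s'}\rho^k.
\]
The last step uses $e^\eps\le2$, $1/\rho\le2$ and $\delta\le\eps e^{-N}\le\eps\rho^k$. Therefore
\begin{equation}
\label{eq:priv}
\E[a^M\mathbf 1_E]\le\frac{3}{1-\rho}\,e^{12\eps qn}\,4^{12\eta k}\rho^k.
\end{equation}

Combining~\eqref{eq:acc} and~\eqref{eq:priv} with the definition of $\eta$ yields
\[
12\eps qn\ge\frac k2\ln\frac1\rho-\ln\frac{12}{1-\rho}.
\]
Since $q=\alpha/\eta$ and $k\ge\eta N-1$, and since $\rho$ and $\eta$ depend only on $\eps_0$, the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}. We close this section by showing that the dependence on $\gamma$ in Theorem~\ref{thm:upper} cannot be improved in general. For a prime $p$, let $\mathsf{Line}_p$ be the class of indicator functions of the lines $\{(z,a_1z+a_0):z\in\mathbb F_p\}$ in $\mathbb F_p^2$. \citet{feldman2015} proved that $\ld(\mathsf{Line}_p)=2$, and that every $1$-differentially private PAC learner for $\mathsf{Line}_p$ with error $1/4$ and failure probability $1/4$ needs $\Omega(\log p)$ samples.

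\begin{claim}
\label{cla:gamma}
Let $\alpha,\beta\le1/200$ and $\gamma\le1/(100p^2)$. Every $1$-differentially private $\gamma$-robust $(\alpha,\beta)$-everlasting predictor for $\mathsf{Line}_p$ needs $\Omega(\log p)$ samples. For $p=\Theta(\gamma^{-1/2})$, this is $\Omega(\log(1/\gamma))$.
\end{claim}

\begin{proof}
We build a private learner. Run the predictor on $T=4p^2$ independent uniform queries. Output the hypothesis $g$ that labels each queried point by its first answer and every other point by $0$. This is $1$-differentially private.

Fix a realizable $\D$. Our stream is within total variation distance $\gamma T\le0.04$ of the stream produced in the robust model by an adversary that chooses uniform points. So with probability at least $1-\beta-0.04$, all of $h_1,\dots,h_T$ have error at most $\alpha$. The expected $\D_\X$-mass of the points never queried is at most $e^{-4}$. The expected $\D_\X$-mass of the points answered wrongly by a hypothesis of error at most $\alpha$ is at most $T\alpha/p^2=4\alpha$. By Markov's inequality,
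\[
\Pr[\err_\D(g)>1/4]\le\beta+0.04+4(e^{-4}+4\alpha)<1/4.
\]
The lower bound of \citet{feldman2015} now applies.
\end{proof}

\appendix
\section{Discussion on the Range of the Privacy Parameter}
\label{app:large}

In private learning, the value of $\eps$ does not affect which classes are learnable, because privacy can be amplified by subsampling. This is false for pure private everlasting prediction. The following variant of the construction of \citet{naor2023}, which uses randomized hypotheses, shows that Theorem~\ref{thm:lower} needs some upper limit on $\eps$.

\begin{claim}
\label{cla:large}
Let $d=\vc(\CC)<\infty$ and $\alpha,\beta\in(0,1/2]$. For some $\eps=O(d\log(d/\alpha)/\alpha^2)$, the class $\CC$ has an $\eps$-differentially private $(\alpha,\beta)$-everlasting predictor with finite sample complexity.
\end{claim}

\begin{proof}
Let $\nu=\alpha/5$. Call a block of points \emph{representative} if any two concepts that agree on it have disagreement at most $\nu$. By Lemma~\ref{lem:relative}, there is $m=O(d\log(d/\alpha)/\alpha)$ such that $m$ independent points are representative with probability at least $1-\nu$. Let $n$ be a large multiple of $m$.

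Phase $j$ holds a dataset $S_j$ of size $n_j=2^{j-1}n$, where $S_1$ is the training set. It cuts $S_j$ into $K_j=n_j/m$ consecutive blocks. By a fixed rule, it chooses for each block $i$ a concept $f_i$ with the fewest mistakes on that block. It answers $2n_j$ queries using the hypothesis
\[
h=\nu+\frac{1-2\nu}{K_j}\sum_{i=1}^{K_j}f_i.
\]
It then draws a hidden labeling $S_{j+1}$ of these queries with probability proportional to~\eqref{eq:max}, using $S=S_j$ and $\lambda=1$.

For privacy, fix a view as in the proof of Lemma~\ref{lem:privacy}. The joint probability of the answers and the hidden labelings is $\prod_jA_jG_j$, where $A_j$ is the probability of the answers in phase $j$ and $G_j$ is the probability of $S_{j+1}$, both given $S_j$ and the queries. Changing one entry of $S_j$ changes one concept $f_i$. This changes $A_j$ by a ratio of at most $(1+1/\nu K_j)^{2n_j}\le e^{2m/\nu}$, and it changes $G_j$ by a ratio of at most $e^2$. Taking $j=1$ covers the training set.

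Now change one query in phase $j$. The sum of $A_j$ over the answer to this query is unchanged. The sum of the weight~\eqref{eq:max} over its hidden label is between one and two times the weight of the labeling of the other queries. The same then holds for the normalizing constant, so the sum of $G_j$ over the hidden label changes by a ratio of at most $4$. The factor $A_{j+1}G_{j+1}$ varies by a ratio of at most $e^{2m/\nu+2}$ over all values of the affected entry, and no other factor changes. Summing over the remaining hidden labels gives privacy with $\eps=2m/\nu+2+\ln4$.

For accuracy, let $g_1$ be the target concept, and suppose that $S_j$ is consistent with a concept $g_j$. The labeling of the queries by $g_j$ has weight $1$, and at most $(2n_j+1)^d$ labelings have positive weight~\citep{sauer1972}. So with probability at least $1-\beta2^{-j-2}$, the dataset $S_{j+1}$ is consistent with a concept $g_{j+1}$ satisfying
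\[
M_{S_j}(g_{j+1})\le d\ln(2n_j+1)+\ln(2^{j+2}/\beta).
\]
The points of $S_j$ are independent draws from $\D_\X$. By Lemma~\ref{lem:relative}, except with a further probability $\beta2^{-j-2}$,
\[
\dis_\D(g_j,g_{j+1})=O\left(\frac{d\ln(2n_j)+j+\ln(1/\beta)}{n_j}\right).
\]
For large $n$, these bounds sum to at most $\nu$. By Hoeffding's inequality, at most $2\nu K_j$ blocks of $S_j$ fail to be representative, except with probability $e^{-2\nu^2K_j}$. For large $n$, these probabilities sum to at most $\beta/2$. Thus, with probability at least $1-\beta$, in every phase the average error of the concepts $f_i$ is at most $2\nu+\nu+\err_\D(g_j)\le4\nu$, and so $\err_\D(h)\le5\nu=\alpha$.
\end{proof}

Consider a class with finite VC dimension and infinite Littlestone dimension, such as thresholds on the rationals, and fix a small $\alpha$. By Theorem~\ref{thm:lower} and Claim~\ref{cla:large}, there is a positive and finite critical value of $\eps$. Pure private everlasting prediction is possible above this value and impossible below it, however large the training set is. We do not determine the critical value, and in particular we do not know whether it stays bounded as $\alpha\to0$.

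\end{document}
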